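\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)},aysep={}}

\newtheorem{fact}{Fact}
\newcommand{\F}{\mathcal F}
\newcommand{\Mid}{\mathrm{Mid}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}
\mainmatter

\title{Universal Discretization under Bounded Deformations of Geodesic Spaces:\\ Linear, Almost Linear, or Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Universal Discretization under Bounded Deformations}
\institute{}
\maketitle

\begin{abstract}
A $(1+\eps)$-collection for $n$ input points is a set of candidate centers in which every point of the space has a substitute that is at most $1+\eps$ times as far from each input point. Doubling spaces are known to have collections of size $O(n)$. We characterize the families of geodesic spaces in which this bound holds and persists when path lengths are changed by a bounded factor. The criterion is a metric form of graph degeneracy. It is equivalent to the existence of $O(n)$ approximate midpoints for all pairs of input points, under the same changes of length. We also prove a dichotomy. If a family has no large shallow fat clique minors, then $n^{1+o(1)}$ candidates suffice under all such changes. Otherwise, for every approximation factor below $2$, some bounded change forces $2^{\lfloor n/2\rfloor}$ candidates. In particular, linear-size collections exist in polygonal domains with holes, on surfaces of fixed genus, and in hyperbolic spaces of fixed dimension. In weighted networks without a $K_h$ minor, for fixed $h\ge4$ and small $\eps$, the worst-case size is $(1/\eps)^{\Theta(h)}n$.

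\keywords{Clustering $\cdot$ Facility location $\cdot$ Approximate centers $\cdot$ Discretization $\cdot$ Geodesic space $\cdot$ Fat minor}
\end{abstract}

\section{Introduction}
Let $X$ be a set of $n$ points in a metric space $(M,d)$. A point $q$ is a \emph{$(1+\eps)$-approximation} of a point $p$ if $d(x,q)\le(1+\eps)\,d(x,p)$ for all $x\in X$. A \emph{$(1+\eps)$-collection} for $X$ is a set containing such an approximation of every $p\in M$.

One collection discretizes many problems at once. Suppose that we have to place centers in $M$, and that the objective grows by a factor of at most $\mu(1+\eps)$ whenever each point-to-center distance grows by a factor of at most $1+\eps$. Then restricting the centers to a collection loses a factor of at most $\mu(1+\eps)$. This applies to $k$-Median, $k$-Means, $k$-Center, and their versions with outliers or prescribed cluster sizes.

\citet{Shen2021} proved that, for fixed $\eps$, spaces of fixed doubling dimension have collections of size $O(n)$. Many natural settings for location problems are not doubling: examples are planar networks, terrains, and regions with obstacles. We ask which property of a space is really responsible for the linear bound.

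The doubling condition survives any change of distances by a bounded factor, as happens when length is replaced by travel time. We keep this robustness as part of the question. Recall that $d$ is a \emph{length metric} if $d(x,y)$ is the infimum of the lengths of paths from $x$ to $y$. The space is \emph{geodesic} if the infimum is always attained.

\begin{definition}
For $\lambda\ge1$, a \emph{$\lambda$-deformation} of a geodesic space $(M,d)$ is a length metric $d'$ on $M$ with $d\le d'\le\lambda d$. For a family $\F$ of geodesic spaces, $N_{\lambda,\eps}(n)$ is the least $N$ such that every set of at most $n$ points in every $\lambda$-deformation of a space from $\F$ has a $(1+\eps)$-collection of size at most $N$.
\end{definition}

The family may consist of a single space. We determine exactly when the functions $N_{\lambda,\eps}$ are linear and when they are almost linear.\medskip

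\noindent\textbf{Related work.}
Collections were introduced by \citet{Shen2019,Shen2020}. In Euclidean spaces of unbounded dimension, their worst-case size lies between $n^{\Omega(1/\eps)}$ and $n^{O(\log(2/\eps)/\eps)}$. In $\ell_\infty$ it is exponential for all $\eps<1$. The bound $(2/\eps)^{O(dim)}n$ of \citet{Shen2021} comes from covering, by small balls, a lens between each of $O(n)$ representative pairs. Without doubling, a lens need not have a cover of bounded size.

For planar graphs, \citet{CSS} construct centroid sets for $(k,z)$-clustering of size $\mathrm{poly}(n)\exp(\mathrm{poly}(z/\eps))$. The VC-dimension of balls in $K_h$-minor-free graphs \citep{CEV,BT} leads to bounds of the form $(n/\eps)^{O(h)}$. \citet{Abbasi} obtain approximation schemes for clustering from a bound on the length of certain ladders, called the scatter dimension. \citet{BP} prove such a bound for minor-free graphs by introducing metric weak coloring numbers. \citet{FLMPP} prove it, together with a flatness property, for length spaces that exclude a shallow fat minor. These last two papers are the closest to ours. A ladder bound yields polynomial-size collections, with an exponent depending on $\eps$.

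For unweighted graphs and a fixed radius, the analogous counting problem is well understood. A subgraph-closed class has linear neighborhood complexity exactly when it has bounded expansion \citep{RSS}, and almost linear neighborhood complexity exactly when it is nowhere dense \citep{Eick}. \citet{JR} and \citet{Beaudou} give explicit bounds for minor-free classes. We borrow several ideas from this theory and credit them where they are used. Its proofs delete vertices and count disjoint paths. In a geodesic space, the small balls that replace vertices can overlap arbitrarily, and all scales have to be handled together.\medskip

\noindent\textbf{Our contributions.}
Call a family \emph{degenerate} if every finite separated set has a point whose short paths to the other points can all be blocked by a bounded number of small balls lying away from it (Definition~\ref{def:shield}). For an arbitrary family of geodesic spaces, we prove the following.

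\begin{itemize}
\item[$\bullet$] \emph{Linear size} (Theorem~\ref{th:linear}). We have $N_{\lambda,\eps}(n)=O(n)$ for all fixed $\lambda,\eps$ if and only if the family is degenerate. This is also equivalent to the existence, for all fixed $\lambda,\eps$, of $O(n)$ points that include an approximate midpoint of every input pair. Thus a linear bound for pairs already implies a linear bound for all objectives.\smallskip
\item[$\bullet$] \emph{Dichotomy} (Theorem~\ref{th:dich}). Either $N_{\lambda,\eps}(n)\le n^{1+o(1)}$ for all fixed $\lambda,\eps$, or for every $\eps<1$ there is a $\lambda$ with $N_{\lambda,\eps}(n)\ge2^{\lfloor n/2\rfloor}$. The second case occurs exactly when all cliques are fat minors with a bounded ratio of depth to fatness.\smallskip
\item[$\bullet$] \emph{Excluded minors} (Theorems~\ref{th:minor} and~\ref{th:net}). The linear bound holds for all geodesic spaces homeomorphic to subsets of a fixed compact surface. In networks without a $K_h$ minor, for fixed $h\ge4$, $O(\eps^{-6h}n)$ candidates suffice, and $\Omega(\eps^{3-h}n)$ may be needed when $\eps\le1/4$ and $n\ge h$.
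\end{itemize}

All upper bounds hold in the original metric, and also when centers are restricted to a given finite set. They are attained by one greedy procedure, which in the latter case runs in polynomial time given the distances. The necessity parts of Theorems~\ref{th:linear} and~\ref{th:dich} do use deformations. The Euclidean bounds above show that the dichotomy fails without them.

\section{Basic definitions and properties}
We fix a family $\F$ of geodesic spaces and write $(M,d)$ for a member of it. Distances, lengths, and closed balls $B(x,r)$ refer to $d$ unless $d'$ is mentioned. Paths are rectifiable and may intersect themselves. A set is \emph{$s$-separated} if its points are pairwise at distance at least $s$. Throughout, $t$ is a positive integer and $\eps,\eta\in(0,1]$.

\begin{definition}\label{def:shield}
Let $A\subseteq M$ be $s$-separated, $s>0$. A \emph{$t$-shield} of $a\in A$ is a finite set $Z\subseteq M$ such that $d(a,z)\ge s/4$ for all $z\in Z$, and every path of length at most $ts$ from $a$ to $A\setminus\{a\}$ meets a ball $B(z,s/20)$ with $z\in Z$.

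Let $D_t(n)$ be the least $D$ such that, for all $M\in\F$ and $s>0$, every nonempty $s$-separated set of at most $n$ points has a point with a $t$-shield of size at most $D$. The family is \emph{degenerate} if $D_t$ is bounded for every $t$.
\end{definition}

\begin{example}\label{ex:hyp}
The points of $A\setminus\{a\}$ in $B(a,ts)$ always form a shield. Hence $D_t(n)<n$, and geodesic spaces of bounded doubling dimension form a degenerate family.

Hyperbolic space of fixed dimension is degenerate too. For $s$ below any fixed threshold, the same shield has bounded size by a volume argument. For large $s$ and $|A|\ge2$, let $a\in A$ be farthest from a fixed point $o$. Let $z$ lie on $[a,o]$ at distance $s/3$ from $a$. Each $b\in A\setminus\{a\}$ has Gromov product $(o|b)_a\ge s/2$, so $z$ is within $O(1)$ of $[a,b]$. Therefore $z$ is within $O(\log(ts))$ of every path of length at most $ts$ from $a$ to $b$ \citep[Proposition~III.H.1.6]{BH}. So $\{z\}$ is a shield once $s$ is large in terms of $t$.
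\end{example}

An \emph{$\eps$-midpoint} of $x\ne y$ in a metric $d'$ is a point within $(1+\eps)\,d'(x,y)/2$ of both. Define $\Mid_{\lambda,\eps}(n)$ like $N_{\lambda,\eps}(n)$, but require only an $\eps$-midpoint of each pair of input points. A length metric has arbitrarily accurate midpoints, so
\begin{equation}\label{eq:mid}
\Mid_{\lambda,\eps}(n)\le N_{\lambda,\eps/2}(n).
\end{equation}

The next definition and two lemmas apply to any metric space.

\begin{definition}
A set $P$ is \emph{$(r,\eta)$-distinguished} by a set $Y$ if for all distinct $p,q\in P$ there is $y\in Y$ with
$|\min\{r,d(p,y)\}-\min\{r,d(q,y)\}|>\eta r$.
\end{definition}

\noindent\textbf{Greedy procedure.}
Let $F\subseteq M$ be a set of allowed centers in which each $x\in X$ has a nearest point $c(x)$. For example, $F$ may be finite or equal to $M$. Start with $C=\{c(x):x\in X\}$. While some $p\in F$ has no $(1+\eps)$-approximation in $C$, add any such $p$ to $C$.\medskip

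The following lemma reduces the analysis to a single scale. The first step of its proof is a form of the lens argument of \citet{Shen2021}.

\begin{lemma}\label{lem:scales}
Suppose that, for all $r>0$ and all nonempty $Y\subseteq X$, every set $(r,\eps^2/64)$-distinguished by $Y$ has at most $\kappa|Y|$ points. Then the greedy procedure stops with $|C|\le n+(4b+20)\kappa n$, where $b=\lceil\log_2(1/\eps)\rceil$.
\end{lemma}

\begin{proof}
Put $\theta=2^{-b}\in(\eps/2,\eps]$. Let $X_i=X$ for all sufficiently small integers $i$, and then let $X_i$ be a maximal $2^i$-separated subset of $X_{i-1}$. Each $y\in X$ is within $2^{i+1}$ of $X_i$.

Let $P_j$ be the set of added points $p$ with $2^j\le d(p,X)<2^{j+1}$. Put $i=j-b-4$ and $r=8\cdot2^j/\theta$. For $y\in X$, choose $\bar y\in X_i$ within $\theta2^j/8$ of $y$. Let $Y_j$ consist of the points of $X_i$ within $r$ of some point of $P_j$.

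Take $p\in P_j$, a point $x\in X$ nearest to $p$, and $R=d(p,x)$. Since $c(x)$ does not approximate $p$, some $y\in X$ has $d(c(x),y)>(1+\theta)\,d(p,y)$. We have $d(c(x),x)\le R\le d(p,y)$, so
\[
\theta\,d(p,y)<d(c(x),p)\le2R,\qquad d(x,y)>\theta R.
\]
Thus $\bar x$ and $\bar y$ are distinct and lie within $r$ of $p$. Consequently, each point of $Y_j$ has another point of $X_i$, its partner, within $2r$.

The set $X_{i+2b+10}$ is $8r$-separated. The points of $Y_j$ that belong to it therefore have distinct partners outside it. Hence $|Y_j|\le2|X_i\setminus X_{i+2b+10}|$, and $\sum_j|Y_j|\le(4b+20)n$.

Now let $q$ be added before $p$. There is $y\in X$ with
\[
d(p,y)<3R/\theta,\qquad d(q,y)>d(p,y)+\theta R.
\]
Indeed, if $d(p,q)>3R$, take $y=x$. Otherwise take any $y$ at which $q$ fails to approximate $p$. It follows that $d(p,\bar y)<7\cdot2^j/\theta$ and
\[
\min\{r,d(q,\bar y)\}-d(p,\bar y)>\tfrac34\theta2^j>\eps^2r/64.
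\]
So $P_j$ is $(r,\eps^2/64)$-distinguished by $Y_j$, and $|P_j|\le\kappa|Y_j|$. \eop
\end{proof}

\begin{lemma}\label{lem:guard}
Let $P$ be $(r,\eta)$-distinguished by $Y$. Suppose that, for all $p\in P$ and $y\in Y$ with $d(p,y)<r$, a set $Z$ contains a point $z$ with
$d(p,z)+d(z,y)\le d(p,y)+\eta r/2$. Then $P$ is $(r,\eta/2)$-distinguished by $Z$.
\end{lemma}

\begin{proof}
Suppose that $\min\{r,d(q,y)\}>d(p,y)+\eta r$, and take $z$ for the pair $p,y$. Then $d(q,z)\ge d(q,y)-d(z,y)>d(p,z)+\eta r/2$. Also, $d(p,z)+\eta r/2\le d(p,y)+\eta r<r$. \eop
\end{proof}

Let $\Pi_{\lambda,\eta}(n)$ be the largest size of a set that is $(r,\eta)$-distinguished by at most $n$ points, over all $r>0$ and all $\lambda$-deformations of spaces in $\F$. Rounding distances shows that $\Pi_{\lambda,\eta}(n)\le(1+1/\eta)^n$.

\section{From shields to small $(1+\eps)$-collections}

\subsection{Ordering a finite set}
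In graphs, small admissibility gives an order with small weakly reachable sets \citep{Dvorak}. We prove a metric counterpart. Our reachable sets may be large, but they are covered by few small balls. No partition of the space is needed.

Let $V\subseteq M$ be finite and $s>0$. A \emph{chain} is a sequence of points of $V$ with consecutive distances at most $s/40$. Its length is the sum of these distances. Given a linear order $\preceq$ on $V$, let $W(v)$ be the set of points that are both the last and the highest element of some chain of length at most $ts$ starting at $v$.

\begin{lemma}\label{lem:order}
Let $|V|\le m$ and $D=D_{t+2}(m)$. There is an order on $V$ for which every $W(v)$ is covered by $(2D+1)^{20t}$ balls of radius $2s$.
\end{lemma}

\begin{proof}
We build the order from the bottom. Take a maximal $s$-separated subset of the points not yet placed. Choose in it a point $v$ with a $(t+2)$-shield $Z_v$ of size at most $D$, call the subset $A_v$, and place $v$ next. Every $y\succeq v$ is then within $s$ of $A_v$.

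For $0\le j\le20t$, let $R_j(v)$ consist of the points $y\succeq v$ that are the last and the highest element of a chain of length at most $js/20$ starting in $B(v,3s/20)$. We have $W(v)\subseteq R_{20t}(v)$. We show by induction that each $R_j(v)$ is covered by $(2D+1)^j$ balls of radius $2s$. This is clear for $j=0$.

Let $y\in R_j(v)$ have a chain starting at $u$, and choose $a\in A_v$ within $s$ of $y$. If $a=v$, then $y\in B(v,2s)$. Otherwise join $v$, the elements of the chain, and $a$ consecutively by geodesics. This path has length at most $(t+2)s$, so it contains a point $w\in B(z,s/20)$ for some $z\in Z_v$. Since $d(v,w)\ge s/5$, the point $w$ is not on the first geodesic. If it is on the last one, then $y\in B(z,2s)$.

In the remaining case, $w$ lies on a geodesic between consecutive chain elements. The later one, $u'$, belongs to $B(z,3s/40)$. As $d(u,w)\ge s/20$, the rest of the chain from $u'$ has length at most $(j-1)s/20$. Let $v_z$ be the lowest point of $V\cap B(z,3s/40)$. Then $y\succeq u'\succeq v_z$ and $d(u',v_z)\le3s/20$, so $y\in R_{j-1}(v_z)$.

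Altogether, $1+D+D(2D+1)^{j-1}\le(2D+1)^j$ balls suffice. \eop
\end{proof}

\subsection{Counting distinguished points}
The choice of a lowest maximum in the next proof comes from the theory of neighborhood complexity \citep{RSS,Eick,JR}.

\begin{lemma}\label{lem:count}
Put $t=\lceil20\lambda/\eta\rceil$ and $k=\big(2D_{t+2}(21tn\,\Pi_{\lambda,\eta}(n))+1\big)^{20t}$. Then
\[
\Pi_{\lambda,\eta}(n)\le1+n\,\Pi_{\lambda,\eta/2}(k).
\]
\end{lemma}

\begin{proof}
Let $P$ be $(r,\eta)$-distinguished by $Y$ in a $\lambda$-deformation $d'$, where $|Y|\le n$. Put $s=\eta r/(10\lambda)$, so that $ts\ge2r$. For each $p\in P$ and $y\in Y$ with $d'(p,y)<r$, choose a path between them of $d'$-length less than $\min\{r,d'(p,y)+s\}$. Cut it into $20t$ pieces of equal $d'$-length. The ends of the pieces form a chain of length at most $r$.

Let $V$ be the union of these chains, so $|V|\le21tn|P|$. Order $V$ by Lemma~\ref{lem:order}, and let $u_{py}$ be the highest element of the chain for $p,y$.

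At most one point of $P$ has no chain. For every other $p$, choose $y(p)$ so that $u_{p\,y(p)}$ is lowest. Then all the points $u_{py}$ belong to $W(y(p))$: go from $y(p)$ back to $p$, and then on to $u_{py}$.

Fix $y_0\in Y$ and consider the points $p$ with $y(p)=y_0$, if any. Let $Z$ be the centers of at most $k$ balls of radius $2s$ covering $W(y_0)$. For the center $z$ of a ball containing $u_{py}$, we have
\[
d'(p,z)+d'(z,y)\le d'(p,y)+s+4\lambda s\le d'(p,y)+\eta r/2.
\]
By Lemma~\ref{lem:guard}, there are at most $\Pi_{\lambda,\eta/2}(k)$ such points $p$. \eop
\end{proof}

\section{Linear-size $(1+\eps)$-collections}
Lemmas~\ref{lem:scales} and~\ref{lem:count} show that degeneracy is sufficient for linear size. For the converse, we introduce an intermediate quantity, which is used again in Sect.~\ref{sec:dich}.

\subsection{Contact systems}
A \emph{bush} of radius $R$ with root $b$ is a union of finitely many paths of length at most $R$ starting at $b$. The set $\{b\}$ counts as a bush.

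\begin{definition}
A \emph{$t$-system} at scale $\delta>0$ consists of bushes $B_1,\dots,B_m$ of radius $t\delta$ at pairwise distances at least $\delta$, a finite set $Y\subseteq M$, a number $\rho\in(0,t\delta]$, and a set of pairs $(i,y)$ with $y\in Y$, called \emph{contacts}, such that\smallskip\\
{\rm(a)} $d(B_i,y)\le\rho$ for every contact $(i,y)$;\smallskip\\
{\rm(b)} if $(i,y)$ and $(i,y')$ are distinct contacts, then no point of $Y$ is within $2\rho+2\delta$ of both $y$ and $y'$.\smallskip

Let $I_t(n)$ be the largest number of contacts of a $t$-system with $m+|Y|\le n$ in a space of $\F$.
\end{definition}

For each contact $(i,y)$, fix a point of $B_i$ nearest to $y$ and call it the \emph{base} of the contact. Let $B_i^+$ be the closed $\delta/4$-neighborhood of $B_i$. These neighborhoods are pairwise at distance at least $\delta/2$.

\begin{lemma}\label{lem:sample}
Suppose that each of finitely many items has an owner in a finite set $S$, and at most $k-1$ other elements of $S$ as blockers. Then some subset of $S$ contains the owner and no blocker for at least a $1/(3k)$ fraction of the items.
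\end{lemma}

\begin{proof}
Select elements independently with probability $1/k$. An item succeeds with probability at least $\frac1k(1-\frac1k)^{k-1}\ge\frac1{3k}$. \eop
\end{proof}

\subsection{From contacts to shields}
The use of a maximal family of paths below is adapted from \citet{GKRSS}.

\begin{lemma}\label{lem:shield}
Let $T=1600t$ and $\kappa\ge1$. If $I_T(m)\le\kappa m$ for all $m\le Tn^2$, then $D_t(n)=O(\kappa^3)$, with a constant depending only on $t$.
\end{lemma}

\begin{proof}
Let $A$ be a nonempty $s$-separated set with $|A|\le n$. Put $\delta=s/400$ and $U_a=B(a,s/3)$. A \emph{link} with label $\{a,b\}$, where $a\ne b$, is a path of length at most $3ts$ from $U_a$ to $U_b$. Choose a maximal family $\mathcal L$ of links with distinct labels and pairwise distances at least $\delta$. Let $K$ be their union. Let $H$ be the graph on $A$ whose edges are their labels.\smallskip

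\noindent\emph{Step 1: $H$ is sparse.}
The balls $B(c,s/3+\delta)$, $c\in A$, are pairwise at distance at least $s/4$. So a link meets at most $k=12t+1$ of them. A link starting in $U_a$ has owner $a$, and its blockers are the centers of the other such balls that it meets. Apply Lemma~\ref{lem:sample}.

For each selected $a$, form a bush from its surviving links and geodesics from $a$ to their starting points. These bushes have radius $4ts=T\delta$ and pairwise distances at least $\delta$. Take $Y=A$ and $\rho=s/3$, and let a surviving link from $U_a$ to $U_b$ give the contact $(a,b)$. Condition (b) holds because $2\rho+2\delta<s$. Hence $|\mathcal L|\le6k\kappa|A|$.

So $H$ has average degree at most $\Delta=12k\kappa$, and at least half of its vertices have degree at most $2\Delta$. Among these, choose an independent set $J$ with $|J|\ge|A|/(4\Delta+2)$.\smallskip

\noindent\emph{Step 2: separated territories.}
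Call a path \emph{free} if its length is at most $ts$ and it stays at distance at least $2\delta$ from $K$. For $a\in J$, let $S_a$ be the union of $U_a$ and all free paths starting in $U_a$. We claim that $d(S_a,S_b)\ge\delta$ for distinct $a,b\in J$.

Suppose that $u\in S_a$, $v\in S_b$, and $d(u,v)<\delta$. Since $d(U_a,U_b)\ge s/3$, at least one of $u,v$ is on a free path. A geodesic from $u$ to $v$ is therefore at distance at least $\delta$ from $K$. Extending it along free paths, where needed, gives a link with label $\{a,b\}$ at distance at least $\delta$ from $K$. This label is unused because $J$ is independent, which contradicts maximality.\smallskip

\noindent\emph{Step 3: the shields.}
Now let $Y$ consist of $1200t+1$ equally spaced points on each link of $\mathcal L$. Every point of $K$ is within $\delta$ of $Y$. For $a\in J$, let $Q_a$ be the set of points of $Y$ within $3\delta$ of some $w\in S_a$ with $d(a,w)\ge s/3$. Let $Y_a$ be a maximal $17\delta$-separated subset of $Q_a$.

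We check that $Y_a$, together with the neighbors of $a$ in $H$, is a $t$-shield of $a$. All these points are at distance at least $s/3-3\delta\ge s/4$ from $a$. Consider a path of length at most $ts$ from $a$ to some $b\in A\setminus\{a\}$. We may assume that $b$ is not a neighbor of $a$. The part of the path from its last point in $U_a$ onward is a link with an unused label, so it comes within $\delta$ of $K$. Let $w$ be its first point with $d(w,K)\le2\delta$. Then $w\in S_a$ and $d(a,w)\ge s/3$. Hence $w$ is within $3\delta$ of $Q_a$, and within $20\delta=s/20$ of $Y_a$.

Finally, each $S_a$ contains a bush of radius $(t+1)s\le T\delta$ that comes within $3\delta$ of every point of $Y_a$. By Step~2, these bushes form a $T$-system with $\rho=3\delta$ and contacts $(a,y)$, $y\in Y_a$. Here (b) holds because $Y_a$ is $17\delta$-separated. Since $|A|+|Y|\le Tn^2$, we obtain
\[
\sum_{a\in J}|Y_a|\le\kappa(|A|+|Y|)=O(\kappa^2|A|)=O(\kappa^3|J|).
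\]
So some $a\in J$ has a shield of size $O(\kappa^3)$. \eop
\end{proof}

\subsection{From midpoints to contacts}
Write $\ell(\gamma)$ for the length of a path $\gamma$. Suppose that a cost of paths is additive under concatenation, does not depend on direction, and lies between $\ell$ and $\lambda\ell$. Let $d'(x,y)$ be the infimum of the costs of paths from $x$ to $y$. Then $d\le d'\le\lambda d$, and the $d'$-length of a path is at most its cost. So $d'$ is a $\lambda$-deformation.\medskip

\noindent\textbf{Idea of the construction.}
We surround each bush by an expensive wall. A midpoint between a root and a point outside the wall must lie in the wall, so it identifies the bush. We also make travel much cheaper inside the bushes than outside them. This forces the midpoint to lie near the contact.

\begin{lemma}\label{lem:wall}
For $\lambda=405t^2$ and $\eps=1/(106t)$, we have $I_t(n)\le n+9t\,\Mid_{\lambda,\eps}(n)$.
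\end{lemma}

\begin{proof}
Consider a $t$-system with $m+|Y|\le n$ and roots $b_i$. Discard the contacts $(i,y)$ with $y\in B_i^+$; there are at most $n$ of them. For every other contact, fix a geodesic from its base to $y$. It meets at most $2t+1\le3t$ sets $B_j^+$. By Lemma~\ref{lem:sample}, we can select some bushes and keep at least a $1/(9t)$ fraction of these contacts so that each kept geodesic starts in a selected bush and avoids $B_j^+$ for all other selected $j$.

Let $U$ be the union of the selected bushes. Put $g(x)=\min\{1,4d(x,U)/\delta\}$ and $\Lambda=100t^2\delta$. Give a path the cost
\[
\ell(\gamma)+4t\,\ell_{\rm out}(\gamma)+\Lambda\,\mathrm{Var}(g\circ\gamma),
\]
where $\ell_{\rm out}$ is the length traveled outside $U$ and $\mathrm{Var}$ is total variation. This defines a $\lambda$-deformation $d'$.

Let $(i,y)$ be a kept contact. Along its geodesic, $g$ increases monotonically from $0$ to $1$. Going from $b_i$ to the base inside $B_i$ and then along the geodesic gives
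\[
d'(b_i,y)\le\Lambda+4t\rho+2t\delta\le106t^2\delta.
\]
Let $q$ be an $\eps$-midpoint of $b_i$ and $y$. Since $\eps\,d'(b_i,y)\le t\delta$, there are paths $\gamma_1$ from $b_i$ to $q$ and $\gamma_2$ from $q$ to $y$, each of cost less than
\[
c=\tfrac12\big(\Lambda+4t(\rho+\delta)\big)<\Lambda.
\]
On $\gamma_1$ we have $g<1$, so $q\in B_i^+$ by connectedness. The path $\gamma_2$ ends where $g=1$, so it avoids $U$. The variation of $g$ on the two paths together is at least $1$. Therefore $\Lambda+4t\,\ell(\gamma_2)\le2c$, which gives $d(q,y)\le\rho+\delta$.

If $q$ also serves a kept contact $(i',y')$, then $i'=i$ and $d(y,y')\le2\rho+2\delta$. By (b), $y'=y$. Thus, for the input set formed by the roots and $Y$, distinct kept contacts need distinct midpoints. \eop
\end{proof}

\begin{theorem}\label{th:linear}
For any family of geodesic spaces, the following are equivalent:\smallskip\\
{\rm(a)} $N_{\lambda,\eps}(n)=O(n)$ for all fixed $\lambda\ge1$ and $\eps\in(0,1]$;\smallskip\\
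{\rm(b)} $\Mid_{\lambda,\eps}(n)=O(n)$ for all fixed $\lambda\ge1$ and $\eps\in(0,1]$;\smallskip\\
{\rm(c)} the family is degenerate.\smallskip\\
In this case, for fixed $\lambda$ and $\eps$, every run of the greedy procedure in a $\lambda$-deformation outputs $O(n)$ points.
\end{theorem}

\begin{proof}
By \eqref{eq:mid}, (a) implies (b). If (b) holds, then $I_t(n)=O(n)$ for every $t$ by Lemma~\ref{lem:wall}, and Lemma~\ref{lem:shield} gives (c). If (c) holds, then $k$ in Lemma~\ref{lem:count} is bounded independently of $n$, so $\Pi_{\lambda,\eta}(n)=O(n)$. Lemma~\ref{lem:scales} then gives the last assertion, and (a) is its case $F=M$. \eop
\end{proof}

\section{Almost linear or exponential size}\label{sec:dich}

\subsection{Basic facts on fat minors}
We use a scale-free form of shallow fat minors \citep{GP,FLMPP}.

\begin{definition}\label{def:model}
A \emph{$t$-model} of a finite graph $H$ consists of a scale $\delta>0$, a bush $B_v$ of radius $t\delta$ for each vertex $v$, and a path $P_e$ of length at most $t\delta$ from $B_u$ to $B_v$ for each edge $e=uv$. Any two of these sets must be at distance at least $\delta$, except for the pairs $B_v,P_e$ with $v\in e$.

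The family $\F$ is \emph{nowhere dense} if for every $t$ there is an $h$ such that no space of $\F$ contains a $t$-model of $K_h$. It \emph{excludes $K_h$} if this one $h$ works for all $t$.
\end{definition}

A \emph{network} is a finite connected graph whose edges are segments of positive lengths, with the shortest-path metric. A model in a network consists of subgraphs of a subdivision. So, for $h\ge4$, networks without a $K_h$ minor exclude $K_h$.

\begin{fact}\label{f:sub}
{\rm(a) \citep{Mader}} For every $h$ there is $c_h$ such that every graph with $n$ vertices and at least $c_hn$ edges contains a subdivision of $K_h$.\smallskip\\
{\rm(b) \citep{Jiang}} Let $\alpha\in(0,1/2)$, and let $n$ be large in terms of $h$ and $\alpha$. Every graph with $n$ vertices and at least $n^{1+\alpha}$ edges contains a subdivision of $K_h$ in which each edge is subdivided fewer than $10/\alpha$ times.
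\end{fact}

Suppose that $H$ contains a subdivision of $K_h$ whose paths have at most $q$ edges. Then a $t$-model of $H$ gives a $3qt$-model of $K_h$: join consecutive paths $P_e$ through the bushes of the subdividing vertices.

\subsection{From contacts to models}
Consider a $t$-system and \emph{shifts} $\xi_z\ge0$, $z\in Y$. Put $\psi_z(x)=d(x,z)-\xi_z$. For $\sigma>0$, a point $x$ is \emph{$\sigma$-decided}, with \emph{winner} $z$, if $\psi_z(x)+\sigma\le\psi_{z'}(x)$ for all $z'\in Y\setminus\{z\}$. All points on a geodesic from $x$ to $z$ are then $\sigma$-decided with the same winner. Since $\psi_z-\psi_{z'}$ is $2$-Lipschitz, $\sigma$-decided points with different winners are at distance at least $\sigma$.

\begin{lemma}\label{lem:model}
Suppose that $m+|Y|\le n$, all shifts are at most $\delta$, and $k$ contacts have $\sigma$-decided bases. Put $L=\max\{32t,\lceil\delta/\sigma\rceil\}$. Then $M$ contains a $16tL$-model of a graph with at most $n$ vertices and at least $(k-n)/(30t)$ edges.
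\end{lemma}

\begin{proof}
For each of these contacts $(i,y)$, take a geodesic from its base to the winner $z$ of the base. Its length is at most $\rho+\delta\le2t\delta$. As $d(y,z)\le2\rho+\delta$, condition (b) shows that the resulting pairs $(i,z)$ are distinct.

Discard the at most $n$ pairs with $z\in B_i^+$. Each geodesic meets at most $4t+1\le5t$ sets $B_j^+$. By Lemma~\ref{lem:sample}, select some bushes and keep at least a $1/(15t)$ fraction of the remaining pairs so that each kept geodesic starts in a selected bush and avoids $B_j^+$ for all other selected $j$.

Put $\tau=\delta/(8L)\le\sigma$. On the geodesic of $(i,z)$, let $u_l$ be the last point at distance at most $l\tau$ from $B_i$, for $l=0,\dots,L$. At most $16t\le L/2$ of the pieces $[u_l,u_{l+1}]$ are longer than $\delta/8$. So there is a common $l<L$ for which at least half of the kept pairs have a piece of length at most $\delta/8$. These pairs are the edges of our bipartite graph.

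Represent an edge by its piece $[u_l,u_{l+1}]$, which lies in $B_i^+$. Represent a vertex $i$ by $B_i$ together with shortest paths from $B_i$ to its points $u_l$. This set lies within $l\tau$ of $B_i$. Represent a vertex $z$ by the union of its tails $[u_{l+1},z]$. All these bushes have radius $2t\delta=16tL\tau$.

It remains to check separation at scale $\tau$. Sets lying in different $B_i^+$ are at least $\delta/2$ apart. Parts of geodesics with different winners are at least $\sigma$ apart. This covers all required pairs except the bush of a vertex $j$ and the tail of an edge $(i,z)$. If $j=i$, the tail is at distance at least $(l+1)\tau$ from $B_j$. If $j\ne i$, this distance is at least $\delta/4\ge(l+1)\tau$. In both cases the two sets are at least $\tau$ apart. \eop
\end{proof}

\begin{lemma}\label{lem:sparse}
Fix $t$. If $\F$ excludes a clique, then $I_t(n)=O(n)$. If $\F$ is nowhere dense, then $I_t(n)\le n^{1+o(1)}$.
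\end{lemma}

\begin{proof}
Take a $t$-system with $m+|Y|\le n$ and $I$ contacts. For generic shifts in $[0,\delta]$, all bases are $\sigma$-decided for some $\sigma>0$. If $\F$ excludes $K_h$, then Lemma~\ref{lem:model} and Fact~\ref{f:sub}(a) give $I\le n+30tc_hn$.

For the second claim we need to control $\sigma$. We use the random shifts of \citet{MPX}. Fix $\alpha\in(0,1/2)$, let $n\ge2$, and put $\sigma=\alpha\delta/3$. Take independent exponential shifts of rate $\beta=3\ln n/\delta$. For every real $c$,
\[
\Pr[\xi_z\ge c+\sigma]\ge e^{-\beta\sigma}\Pr[\xi_z\ge c]=n^{-\alpha}\Pr[\xi_z\ge c].
\]
Condition on the shifts other than $\xi_z$, let $c$ be the threshold at which $z$ minimizes $\psi_z(x)$, and sum over $z$. This shows that any fixed point $x$ is $\sigma$-decided with probability at least $n^{-\alpha}$. Some shift exceeds $\delta$ with probability at most $n^{-2}\le n^{-\alpha}/2$. Hence Lemma~\ref{lem:model} applies with some $k\ge I/(2n^\alpha)$.

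The number $L$ depends only on $t$ and $\alpha$. Put $q=\lceil10/\alpha\rceil+1$, and choose $h$ so that $K_h$ has no $48qtL$-model in $\F$. Pad the graph from Lemma~\ref{lem:model} with isolated vertices so that it has $n$ vertices. By Fact~\ref{f:sub}(b), it has fewer than $n^{1+\alpha}$ edges when $n$ is large. Thus $I=O(n^{1+2\alpha})$, and $\alpha$ was arbitrary. \eop
\end{proof}

\subsection{A preliminary polynomial bound}
When $D_t$ is unbounded, the trivial exponential estimate for $\Pi_{\lambda,\eta/2}(k)$ in Lemma~\ref{lem:count} is too weak. We improve it using the ladders of \citet{Abbasi}. \citet{FLMPP} bound their length in the absence of shallow fat minors. For completeness, we derive the bound we need from Lemma~\ref{lem:order}.

\begin{lemma}\label{lem:poly}
If $D_t(n)\le n^{o(1)}$ for every $t$, then $\Pi_{\lambda,\eta}$ is bounded by a polynomial for all fixed $\lambda,\eta$.
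\end{lemma}

\begin{proof}
Fix a $\lambda$-deformation $d'$ and $r>0$. A \emph{ladder} is a sequence $(p_i,y_i)$, $i=1,\dots,k$, such that, for some $\rho\le r$,
\[
d'(y_i,p_j)<\rho\quad(i<j),\qquad d'(y_i,p_i)>\rho+\eta r/2.
\]
We first bound $k$ in terms of $\F,\lambda,\eta$. Put $s=\eta r/(16\lambda)$, $t=\lceil16\lambda/\eta\rceil$, and $L=40t$. For $i<j$, cut a path from $y_i$ to $p_j$ of $d'$-length less than $\rho$ into $L$ pieces of equal $d'$-length. This gives a chain $v^0_{ij},\dots,v^L_{ij}$. Color each triple $i<j<l$ by the pair of sets
\[
\{a:d(v^a_{ij},v^a_{il})\le4s\},\qquad\{a:d(v^a_{il},v^a_{jl})\le4s\}.
\]
By Ramsey's theorem, it suffices to bound $k$ when all triples have the same color.

Apply Lemma~\ref{lem:order} to the union of the chains. For each $v$, number the at most $w=k^{o(1)}$ balls covering $W(v)$. The highest point $v^a_{ij}$ of a chain lies in $W(y_i)\cap W(p_j)$. Label $(i,j)$ by $a$ and by the numbers of balls containing this point in the two covers.

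If $k$ is large, then $\binom k2>k(L+1)w^2$, so more than $k$ pairs have the same label. Two of them share the first index, and two share the second. Hence their common $a$ belongs to both sets of the color. In particular, $d(v^a_{12},v^a_{23})\le8s$, and
\[
d'(y_2,p_2)\le\frac{a\rho}{L}+8\lambda s+\frac{(L-a)\rho}{L}=\rho+\eta r/2.
\]
This contradiction bounds $k$.

Now let $P$ be $(r,\eta)$-distinguished by $Y$. For $p\in P$, build a list of constraints of the form $d'(\cdot,y)<\rho$, starting from the empty list. Suppose that some $q\in P$ satisfies all listed constraints and some $y\in Y$ has $\min\{r,d'(q,y)\}>d'(p,y)+\eta r$. Then append the constraint with this $y$, taking for $\rho$ the least multiple of $\eta r/2$ that exceeds $d'(p,y)$. Repeat while possible.

There are at most $2/\eta$ values of $\rho$, and the pairs $(q,y)$ used with any one value form a ladder. So the lists have bounded length, and their number is polynomial in $|Y|$. Every point satisfies its own list. If two distinct points had the same list, one of them could be used to extend the list of the other. Thus the lists are distinct. \eop
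\end{proof}

\subsection{The exponential lower bound}

\begin{lemma}\label{lem:exp}
Suppose that every clique has a $t$-model in some space of $\F$. For $\eps<1$ and $\lambda=1+64t/(1-\eps)$, we have $N_{\lambda,\eps}(2m)\ge2^m$ for all $m\ge1$.
\end{lemma}

\begin{proof}
Let $H$ have as vertices the vectors $\pm2e_1,\dots,\pm2e_m\in\mathbb R^m$ and all $\omega\in\{-1,1\}^m$. Join $\omega$ to each $2\omega_ie_i$. Adjacent vertices are at $\ell_\infty$-distance $1$. As a subgraph of a clique, $H$ has a $t$-model. Let $\delta$ be its scale and $b_v$ its roots.

Modify the path of each edge $e=x\omega$ as follows. Follow it from $B_x$ until its distance from $B_\omega$ first equals $\delta/4$, and then take a shortest path to $B_\omega$. All separations required in the model remain at least $\delta/2$. On $S_e=B_x\cup P_e\cup B_\omega$, define
\[
G(u)=\omega+\min\{1,4d(u,B_\omega)/\delta\}\,(x-\omega).
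\]
These definitions are consistent, since $G=v$ on each $B_v$. Two points of $\bigcup_eS_e$ at distance less than $\delta/2$ lie in a common $S_e$, and $G$ takes values in $[-2,2]^m$. So $G$ is $(8/\delta)$-Lipschitz as a map into $\ell_\infty^m$. Extend each coordinate to $M$ with the same Lipschitz constant.

Put $\Lambda=8t\delta/(1-\eps)$. Let the cost of a path $\gamma$ be $\ell(\gamma)$ plus $\Lambda$ times the $\ell_\infty$-length of $G\circ\gamma$. This defines a $\lambda$-deformation $d'$. Along a modified path $P_e$, the map $G$ traverses a unit segment monotonically. Hence, for every edge $x\omega$ and every $i$,
\[
(1+\eps)\,d'(b_x,b_\omega)\le(1+\eps)(\Lambda+4t\delta)<2\Lambda,\qquad d'(b_{2e_i},b_{-2e_i})\ge4\Lambda.
\]
Take the $2m$ roots $b_{\pm2e_i}$ as input points. If $\omega$ and $\omega'$ differ in coordinate $i$, then a common approximation of $b_\omega$ and $b_{\omega'}$ would be at distance less than $2\Lambda$ from both $b_{2e_i}$ and $b_{-2e_i}$. This is impossible. \eop
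\end{proof}

\begin{theorem}\label{th:dich}
Let $\F$ be any family of geodesic spaces.\smallskip\\
{\rm(a)} If $\F$ is nowhere dense, then $N_{\lambda,\eps}(n)\le n^{1+o(1)}$ for all fixed $\lambda\ge1$ and $\eps\in(0,1]$. The same bound holds for every run of the greedy procedure.\smallskip\\
{\rm(b)} Otherwise, for every $\eps\in(0,1)$ there is $\lambda$ such that $N_{\lambda,\eps}(n)\ge2^{\lfloor n/2\rfloor}$ for all $n$.
\end{theorem}

\begin{proof}
In case (a), Lemmas~\ref{lem:sparse} and~\ref{lem:shield} give $D_t(n)\le n^{o(1)}$ for every $t$. By Lemma~\ref{lem:poly}, both $\Pi_{\lambda,\eta}$ and $\Pi_{\lambda,\eta/2}$ are polynomially bounded. So $k\le n^{o(1)}$ in Lemma~\ref{lem:count}, and $\Pi_{\lambda,\eta}(n)\le n^{1+o(1)}$. Now apply Lemma~\ref{lem:scales}. Part (b) follows from Lemma~\ref{lem:exp}. \eop
\end{proof}

The range of $\eps$ in (b) is optimal, since $X$ is a $2$-collection for itself \citep{Shen2021}. The next example shows that the bound in (a) cannot be replaced by $O(n)$.

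\begin{example}
For each $k\ge3$, take a finite graph $G_k$ with girth and minimum degree at least $k$. Add an apex adjacent to all vertices, and give all edges length $1$. For $\eps<1$ and $X=V(G_k)$, a collection must contain an interior point of every edge of $G_k$. So its size is at least $k|X|/2$.

These networks have diameter at most $3$, so a $t$-model of $K_4$ has scale at most $3$. It contains a model of $K_3$ avoiding the apex, and hence a cycle of $G_k$ of length at most $27t$. Thus only finitely many of the networks contain a $t$-model of $K_4$, and each of those excludes some clique. The family is therefore nowhere dense.
\end{example}

\section{Linear-size $(1+\eps)$-collections under an excluded minor}

\begin{theorem}\label{th:minor}
A family of geodesic spaces that excludes a clique is degenerate. In particular, for a fixed compact surface and fixed $\eps$, every set of $n$ points in a geodesic space homeomorphic to a subset of that surface has a $(1+\eps)$-collection of size $O(n)$.
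\end{theorem}

\begin{proof}
The first claim follows from Lemmas~\ref{lem:sparse} and~\ref{lem:shield}. The sets of a model are compact and connected, and non-incident ones are disjoint. So a model of $K_h$ in a surface gives an embedding of $K_h$ in a small neighborhood of the model. This bounds $h$ in terms of the genus, and Theorem~\ref{th:linear} applies. \eop
\end{proof}

This covers terrains and polygonal domains with holes or positively weighted regions. The constant does not depend on the number of holes or on the weights.

For networks, we can also control the dependence on $\eps$. We replace Lemma~\ref{lem:order} by the following known structure, which is built on the decomposition of \citet{Chang}. Below, $h\ge4$ is fixed and constants may depend on it.

\begin{fact}\label{f:bp}
{\rm\citep[Theorem~1.7, Definition~2.3, and inequality~(1); we reverse their order]{BP}}
Let $G$ be an edge-weighted graph without a $K_h$ minor, and let $R>\rho>0$. Its vertices can be partitioned into \emph{supernodes}, arranged as the nodes of a rooted tree, and the supernodes into \emph{parts} of diameter at most $\rho$, with a linear order on all parts, so that the following holds. Call a part $U'$ \emph{reachable} from $U$ if some path of length at most $R$ from $U$ to $U'$ visits no part higher than $U'$. Then\smallskip\\
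{\rm(a)} the parts of a supernode are higher than those of its proper descendants;\smallskip\\
{\rm(b)} the edges leaving the union of a supernode and its descendants end in at most $h-2$ supernodes, all of them its proper ancestors;\smallskip\\
{\rm(c)} from any part, $O((R/\rho)^h)$ parts are reachable, and $O(R/\rho)$ of them lie in any one supernode.
\end{fact}

The counting argument below adapts those of \citet{JR} and \citet{Beaudou} for unweighted graphs.

\begin{theorem}\label{th:net}
Fix $h\ge4$. In a network without a $K_h$ minor, every run of the greedy procedure outputs $O(\eps^{-6h}n)$ points. For $\eps\le1/4$ and $n\ge h$, some such network contains a set of at most $n$ points for which every $(1+\eps)$-collection has size $\Omega(\eps^{3-h}n)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $P$ be $(r,\eta)$-distinguished by a nonempty finite set $Y$. Subdivide edges so that all these points are vertices. Apply Fact~\ref{f:bp} with $R=2r$ and $\rho=\eta r/4$. For each $p\in P$ and $y\in Y$ with $d(p,y)<r$, fix a shortest path and mark its highest part. At most one point of $P$ has no such path. For every other $p$, let $U(p)$ be the lowest of its marked parts. It is reachable from the part of a point of $Y$, so it takes $O(\eta^{-h}|Y|)$ values.

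Fix a value $U$. Consider the parts $U'\succ U$ at which a path of length at most $2r$ from $U$ first rises above $U$. They are reachable from $U$. By (a) and (b), they lie in the supernode of $U$ or in one of $h-2$ ancestors. By (c), there are $O(1/\eta)$ of them. Let $Z$ contain one vertex from each of these parts and one from $U$.

If $U(p)=U$, then every fixed path from $p$ visits a part $\succeq U$. The first such part is represented in $Z$: go from $U$ back to $p$ along the path on which $U$ was marked, and then follow the given path. By Lemma~\ref{lem:guard}, the points with $U(p)=U$ are $(r,\eta/2)$-distinguished by $Z$. So they have distinct membership patterns in the $O(\eta^{-2})$ balls centered in $Z$ whose radii are multiples of $\eta r/2$ in $[0,r]$.

No $h$ balls $B(z_i,r_i)$ admit all patterns. We recall the standard argument \citep{CEV,BT}. Suppose that, for all $i\ne j$, a vertex $p_{ij}$ lies in exactly the balls $i$ and $j$. Assign each vertex $u$ to the least $i$ minimizing $d(u,z_i)-r_i$. Each nonempty class is connected. A vertex $u$ on a shortest path from $z_i$ to $p_{ij}$ satisfies
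\[
d(u,z_i)-r_i\le-d(u,p_{ij})<d(u,z_l)-r_l\qquad(l\ne i,j).
\]
Hence $z_i$ is in class $i$, and classes $i$ and $j$ are adjacent. This gives a $K_h$ minor, a contradiction.

By the Sauer--Shelah lemma, there are $O(\eta^{-2(h-1)})$ patterns. Thus $|P|=O(\eta^{2-3h}|Y|)$. Lemma~\ref{lem:scales} now gives $O(\eps^{4-6h}\log(2/\eps)\,n)=O(\eps^{-6h}n)$ points.\smallskip

\emph{Lower bound.} Put $q=h-2$ and take input vertices $x_1,\dots,x_q$. Consider the vectors $a\in[1,3/2]^q$ with coordinates in $5/4+2q\eps\mathbb Z$ and sum $5q/4$. There are $\Omega(\eps^{1-q})$ of them. For each, add a vertex $p_a$ joined to every $x_i$ by an edge of length $a_i$.

An approximation $u$ of any $p_a$ is at distance less than $2$ from all the $x_i$, which are pairwise at distance at least $2$. So a shortest path from $u$ to one $x_i$ passes through no other. If $u$ lies on an edge at distance $\theta$ from its end $p_c$, the sum of its distances to the $x_i$ is therefore $5q/4+(q-2)\theta\ge5q/4$. If $u$ approximated two different vertices $p_a$ and $p_b$, this sum would be at most
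\[
(1+\eps)\sum_i\min\{a_i,b_i\}\le(1+\eps)(5q/4-2q\eps)<5q/4.
\]
So each $p_a$ needs its own candidate.

Join $\lfloor n/q\rfloor$ copies in a row by edges between their vertices $x_1$. A point outside a copy is at distance at least $2$ from its $x_2$, so it approximates none of its vertices $p_a$. The resulting graph has treewidth at most $h-2$ and thus no $K_h$ minor. \eop
\end{proof}

\section{Conclusion}
For geodesic spaces considered up to bounded deformation, linear-size universal discretization is equivalent to degeneracy, and it can be tested on midpoints alone. Almost linear size is equivalent to nowhere denseness. Every other family needs exponentially many candidates in suitable deformations.

Two quantitative questions remain. One is the exact exponent of $1/\eps$ for planar networks. The other is whether collections in networks and polygonal domains can be computed in almost linear time, as they can in normed spaces of fixed dimension.

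\end{document}
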